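# Accelerated primal-dual method with lazy slack updates for Huge-Scale Linear Conic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a randomized method for sparse Linear Conic Problems having a primal-dual solution with zero gap. The primal cone must be a product of cones of bounded dimension, whose bases admit projection and linear maximization at constant cost. Let the constraint matrix have $N$ nonzero elements, at most $r$ in each row and at most $q$ in each column. For relative accuracy $\epsilon$, the method returns a verified approximate primal-dual solution in

$$\tilde O\left(N+r^{1/3}(N/\epsilon)^{2/3}+\sqrt{Nq}/\epsilon\right)$$

expected arithmetic operations. The bound of Nesterov and Shpirko is $O(N+rq\,\epsilon^{-2}\log n)$. Our estimate also holds for $\ell_2$-$\ell_1$ matrix games, with constant success probability. There it improves the known bound $\tilde O(N+\sqrt{N(r+q)}/\epsilon)$ by a polynomial factor when $r\gg q$ and $\epsilon^{-2}\gg N/r$.

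**Keywords:** conic optimization, huge-scale problems, variance reduction, sparse updates.

## 1 Introduction

**1. Motivation.** Consider the primal-dual pair

$$\min_{x\in K}\{\langle c,x\rangle:\ Ax=b\}\;=\;\max_{y\in R^m}\{\langle b,y\rangle:\ c-A^Ty\in K^*\},\tag{1.1}$$

where $K$ is a product of $n$ small cones. Given a scaling element $d\in\operatorname{int}K^*$ and positive tolerances $h,\epsilon_a,\epsilon_f$, we look for $\hat x$ and $\hat y$ such that

$$\hat x\in K,\quad c-A^T\hat y+hd\in K^*,\quad \|A\hat x-b\|\le\epsilon_a,\quad \langle c,\hat x\rangle-\langle b,\hat y\rangle\le\epsilon_f.\tag{1.2}$$

Let the data be normalized as in Section 2, and let $(x^*,y^*)$ be an optimal pair. The inverse relative accuracy of this task is

$$\kappa=\max\left\{1,\ \frac{\|y^*\|}{h},\ \frac{\langle d,x^*\rangle}{\epsilon_a}\right\}.$$

By the main theorem of Nesterov and Shpirko [1], a switching subgradient method attains (1.2), with $\epsilon_f=\frac12h\|b\|$, in $O(\kappa^2)$ iterations. For uniformly sparse linear programs, its total cost is $O(N+rq\kappa^2\log n)$.

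The factor $r$ is the cost of updating the slacks after a change in one dual variable. If the problem has many more columns than rows, then $r$ is typically much larger than $q$. In this paper we accelerate the method and make the slack updates rare. Let $r_i$ be the number of nonzero elements in row $i$, and let $\rho=(\sum_i r_i^2)^{1/2}$. Under assumptions (A1) and (A2) of Section 2 (solvability, and small cones with simple bases), we attain (1.2) in $\tilde O(C(\kappa))$ expected operations, where

$$C(\kappa)=N+N^{1/3}(\rho\kappa)^{2/3}+\sqrt{Nq}\,\kappa,\qquad \rho\le\min\{\sqrt{rN},\,N\}.\tag{1.3}$$

Thus the row sparsity enters only together with $\kappa^{2/3}$. The value $\kappa$ need not be known, the vectors $b$ and $c$ may be dense, and $\epsilon_f$ appears only under the logarithm.

The closest later results concern the $\ell_2$-$\ell_1$ game

$$\min_{\|y\|\le1}\ \max_{1\le j\le n}\langle a_j,y\rangle,\qquad \|a_j\|\le1,\tag{1.4}$$

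solved with accuracy $1/\kappa$. Our method solves this problem too, so the estimates can be compared directly. All methods in the table are randomized, and logarithmic factors are omitted.

| Method | Operations |
|---|---|
| Carmon, Jin, Sidford, Tian [2] | $N+\sqrt{N(r+q)}\,\kappa$ |
| Carmon, Jambulapati, Jin, Sidford [3], charging $q$ per oracle call | $qn\kappa^{2/3}+q\sqrt n\,\kappa$ |
| Carmon, Jambulapati, Jin, Sidford [4] | $mn+n(m\kappa)^{2/3}+m\kappa^2$ |
| Karmarkar, O'Carroll, Sidford [5] | $N\kappa^{2/3}+\kappa^2$ |
| This paper | $C(\kappa)$ |

Up to a constant factor, $C(\kappa)$ does not exceed any of the first three bounds. The same is true for the fourth one if $q^2\le N$. When $r\ge q$ and $r\kappa^2\ge N$, the gain over the first line is at least of the order

$$\min\left\{(r\kappa^2/N)^{1/6},\ (r/q)^{1/2}\right\}.$$

For example, take $q=4$, $r=m^{1/3}$, $N=rm$ and $\kappa=m$. Then the estimate of [1] is of order $m^{7/3}$, the best earlier entry of the table is $m^{11/6}$, and ours is $m^{5/3}$. The interior-point bounds for general sparse matrices are at least quadratic in $\min\{m,n\}$ (see the discussion in [5]).

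For $r=O(q)$ we only match the bound of [2] and extend it to conic problems. Our comparison is in terms of sparsity and $\kappa$. Bounds involving other norms of the matrix or of the solution [2, 6, 7] can be smaller on particular instances.

The general plan comes from [4]. One smooths the maximum, samples its terms by rejection (as in [8]) using approximate slacks, and pays for these slacks according to the movement of the test points. The variance reduction of [3] works only in very small balls, and its combination with this plan was left open in [4]. We add three elements:

- a variance-reduced estimator for the smoothed maximum that is valid on the whole space and needs no normalizing constant;
- an accelerated scheme whose potential also bounds the length of the trajectory;
- sparse maintenance of the slacks by randomly rounding the dual variables.

The scheme evaluates gradients at running averages and uses optimistic steps, following [9, 10]. Its coupling with a reference point is taken from [11].

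**2. Contents.** Section 2 describes the method and bounds its accuracy and the length of its trajectory. Section 3 gives the sparse implementation and proves the main result, Theorem 2. Section 4 treats matrix games and Truss Topology Design.

**3. Notation and generalities.** Vector norms are Euclidean, matrix norms are spectral, and $\alpha_+=\max\{\alpha,0\}$. We assume that $A$ has no zero rows or zero blocks, so $m,n\le N$. Arithmetic operations on reals, elementary functions, rounding, and drawing a uniform random number have unit cost. The notation $\tilde O$ hides a fixed power of $\ln\big(N\kappa(2+h\epsilon_a/\epsilon_f)\big)$.

For a differentiable convex function $f$, denote

$$D_f(v,y)=f(v)-f(y)-\langle\nabla f(y),v-y\rangle.$$

If $\nabla f$ is $L$-Lipschitz on $R^m$, then by [12, Theorem 2.1.5],

$$\|\nabla f(y)-\nabla f(v)\|^2\le 2L\,D_f(v,y).\tag{1.5}$$

## 2 Accelerated primal-dual method for Linear Conic Problems

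Let $K=K_1\times\dots\times K_n$, where each $K_j$ is a closed convex pointed cone with nonempty interior in a space of dimension at most $p$. We partition $A=(A_1,\dots,A_n)$, $x$, $c$ and $d$ accordingly. The set

$$B_j=\{\zeta\in K_j:\ \langle d^j,\zeta\rangle=1\}$$

is a compact base of $K_j$. We normalize the data so that

$$\|\zeta\|\le1\ \text{ for }\zeta\in B_j,\qquad \|A_j\|\le1,\qquad j=1,\dots,n.\tag{2.1}$$

This is the normalization of [1, Lemma 2]. The first inequality holds in coordinates that are orthonormal for the barrier Hessian used there. The second is obtained by dividing $A_j$ and $c^j$ by $\|A_j\|$, after which $d$ plays the role of the vector $\hat d$ of [1]. These changes increase $N$, $r_i$ and $q$ by a factor of at most $p$.

Our assumptions are as follows.

**(A1)** Both problems in (1.1) have optimal solutions $x^*$, $y^*$, with a common value $f^*$.

**(A2)** The number $p$ is a constant. Linear maximization over $B_j$ and Euclidean projection onto $B_j$ take $O(1)$ operations.

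The method of [1] needs only linear maximization. For the standard cones, projection is just as simple. The base of $R_+$ is a point, and that of the Lorentz cone is a ball. For a small semidefinite cone, both operations reduce to one eigenvalue decomposition.

As in [1], we describe the dual constraints by the functions

$$g_j(y)=\max_{\zeta\in B_j}\langle A_j^Ty-c^j,\zeta\rangle,\qquad g(y)=\max_{1\le j\le n}g_j(y).$$

Then $g(y)\le\alpha$ if and only if $c-A^Ty+\alpha d\in K^*$. Taking $\alpha=g(y)$ and multiplying by $x^*$, we get

$$\langle b,y\rangle\le f^*+g(y)\langle d,x^*\rangle.\tag{2.2}$$

Let $\bar\kappa\ge1$ be a guess for $\kappa$. Define

$$R=h\bar\kappa,\quad W=2\epsilon_a\bar\kappa,\quad \mu=\frac{Wh}{8R^2},\quad \Omega=\bar\kappa+\frac{WR}{\epsilon_f},\quad M=2n\Omega,\quad \Lambda=\ln(2M).\tag{2.3}$$

We will minimize the penalty function

$$P(y)=Wg(y)_+-\langle b,y\rangle+\tfrac\mu2\|y\|^2$$

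by the smoothing technique [13]. For $\tau>0$, put $\phi_0(y)\equiv\tau\ln M$ and

$$\phi_j(y)=\max_{\zeta\in B_j}\left\{\langle A_j^Ty-c^j,\zeta\rangle+\tfrac\tau2(1-\|\zeta\|^2)\right\},\qquad j=1,\dots,n.$$

The maximizer $\zeta_j(y)$ is the projection of $(A_j^Ty-c^j)/\tau$ onto $B_j$. By (2.1), the gradient $\nabla\phi_j(y)=A_j\zeta_j(y)$ has norm at most one and is $\frac1\tau$-Lipschitz. Also $g_j\le\phi_j\le g_j+\frac\tau2$. Denote

$$\Phi(y)=W\tau\ln\sum_{j=0}^ne^{\phi_j(y)/\tau}-\langle b,y\rangle,\qquad F(y)=\Phi(y)+\tfrac\mu2\|y\|^2,$$

$$\pi_j(y)=\frac{e^{\phi_j(y)/\tau}}{\sum_{l=0}^ne^{\phi_l(y)/\tau}},\qquad j=0,\dots,n.$$

Since $M+n\sqrt e\le2M$, we have

$$P(y)\le F(y)\le P(y)+W\tau\Lambda.\tag{2.4}$$

Each $y$ defines a primal point $x(y)\in K$ with blocks $x^j(y)=W\pi_j(y)\zeta_j(y)$. It satisfies

$$\nabla\Phi(y)=Ax(y)-b.\tag{2.5}$$

We first construct a sparse estimator of $\nabla\Phi(y)-\nabla\Phi(v)$. Draw two independent indices $j\sim\pi(y)$ and $l\sim\pi(v)$, and set

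$$\begin{aligned}
\chi_{jl}&=\tanh\frac{\phi_j(y)-\phi_j(v)-\phi_l(y)+\phi_l(v)}{2\tau},\\
\delta(y,v)&=W\Big[\nabla\phi_j(y)-\nabla\phi_j(v)+\chi_{jl}\big(\nabla\phi_j(v)-\nabla\phi_l(v)\big)\Big].
\end{aligned}\tag{2.6}$$

Given the indices, this formula involves only two blocks. The normalizing constants of $\pi(y)$ and $\pi(v)$ cancel, as they do in Barker's acceptance rule [14].

**Lemma 1.** *Let $L=16W/\tau$. For all $y,v\in R^m$,*

$$\mathbb E\,\delta(y,v)=\nabla\Phi(y)-\nabla\Phi(v),\qquad \mathbb E\|\delta(y,v)\|^2\le L\,D_\Phi(v,y).$$

*In particular, $\nabla\Phi$ is $L$-Lipschitz.*

**Proof:**
Denote $Q_{jl}=\pi_j(y)\pi_l(v)$ and $a_j=\nabla\phi_j(v)$. The argument of $\tanh$ in (2.6) equals $\frac12\ln(Q_{jl}/Q_{lj})$. Hence

$$\chi_{jl}=\frac{Q_{jl}-Q_{lj}}{Q_{jl}+Q_{lj}}.$$

The vector $\chi_{jl}(a_j-a_l)$ is symmetric in $j$ and $l$. Therefore

$$\mathbb E\,\chi_{jl}(a_j-a_l)=\tfrac12\sum_{j,l}(Q_{jl}-Q_{lj})(a_j-a_l)=\sum_j\big(\pi_j(y)-\pi_j(v)\big)a_j.$$

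Adding $\sum_j\pi_j(y)(\nabla\phi_j(y)-a_j)$ and multiplying by $W$, we get the first statement.

Let $\mathrm{KL}=\sum_j\pi_j(y)\ln\frac{\pi_j(y)}{\pi_j(v)}$ and $\omega=\sum_j\sqrt{\pi_j(y)\pi_j(v)}$. By Jensen's inequality, $1-\omega^2\le-2\ln\omega\le\mathrm{KL}$. Thus

$$\mathbb E\chi_{jl}^2=\tfrac12\sum_{j,l}\frac{(Q_{jl}-Q_{lj})^2}{Q_{jl}+Q_{lj}}\le\sum_{j,l}\left(\sqrt{Q_{jl}}-\sqrt{Q_{lj}}\right)^2=2(1-\omega^2)\le2\,\mathrm{KL}.$$

Substituting the definition of $\pi$ in $\mathrm{KL}$, we obtain the identity

$$D_\Phi(v,y)=W\Big[\sum_j\pi_j(y)D_{\phi_j}(v,y)+\tau\,\mathrm{KL}\Big].$$

Now (1.5) and the inequality $\|a_j-a_l\|\le2$ give

$$\mathbb E\|\delta(y,v)\|^2\le2W^2\Big[\tfrac2\tau\sum_j\pi_j(y)D_{\phi_j}(v,y)+8\,\mathrm{KL}\Big]\le L\,D_\Phi(v,y).$$

Finally,

$$\|\nabla\Phi(y)-\nabla\Phi(v)\|^2\le L\,D_\Phi(v,y)\le L\langle\nabla\Phi(y)-\nabla\Phi(v),y-v\rangle,$$

which proves the Lipschitz property. □

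The method works in *epochs* of $S$ steps, with one full gradient per epoch. A parameter $T\ge1$, chosen in Section 3, controls the number of epochs. Put

$$\tau_*=\frac h{16\Lambda},\quad S=\left\lceil\frac{\Lambda\bar\kappa^2}{T^2}\right\rceil,\quad H=\sum_{t=1}^S\frac1t,\quad \theta=\frac1{64HT},\quad \eta=\frac{2\theta H}{\mu S}.$$

Since $W/\mu=8h\bar\kappa^2$, for every $\tau\ge\tau_*$ we have

$$\frac W{\mu\tau}\le\frac W{\mu\tau_*}=128\Lambda\bar\kappa^2,\qquad \theta\eta L\le\frac{\Lambda\bar\kappa^2}{HT^2S}\le1.\tag{2.7}$$

One epoch transforms a pair $(v,z)\in R^m\times R^m$ into $(v_+,z_+)$, using fresh indices at every step:

$$\begin{array}{l}
\textbf{Set }\ G=\nabla\Phi(v)+\mu z,\quad w_0=z.\\[1mm]
\textbf{For }t=1,\dots,S\textbf{ do:}\\
\qquad z_t=w_{t-1}-\eta G,\qquad y_t=(1-\theta)v+\frac\theta t\sum_{k=1}^tz_k,\\
\qquad \delta_t=\delta(y_t,v),\qquad w_t=z_t-\eta\delta_t.\\[1mm]
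\textbf{Return }\ v_+=\frac1S\sum_{t=1}^Sy_t,\qquad z_+=z+\frac1{2H}\sum_{t=1}^S\frac1t(w_t-z).
\end{array}\tag{2.8}$$

We call $\ell=\sum_{t=2}^S\|y_t-y_{t-1}\|$ the *length* of the epoch. Let $u$ be the minimizer of $F$. Denote $\bar F=F-F(u)$ and

$$\mathcal E(v,z)=\bar F(v)+\tfrac\mu2\|z-u\|^2.$$

**Lemma 2.** *If $\tau\ge\tau_*$, then*

$$\mathbb E\left[\mathcal E(v_+,z_+)+32\mu T^2\ell^2\right]\le(1-\theta)\,\mathcal E(v,z).$$

**Proof:**
Denote $U=\sum_{t=1}^S\frac1t\|z_t-z\|^2$ and $V=\sum_{t=1}^S\frac1t\|w_t-z\|^2$.

1\. Let $\lambda_k$ be the linearization of $\Phi$ at $y_k$. Since $ky_k-(k-1)y_{k-1}=(1-\theta)v+\theta z_k$ and $\lambda_k\le\Phi$, we have

$$\begin{aligned}
k\Phi(y_k)-(k-1)\Phi(y_{k-1})&\le(1-\theta)\lambda_k(v)+\theta\lambda_k(z_k)\\
&\le(1-\theta)\big[\Phi(v)-D_\Phi(v,y_k)\big]+\theta\big[\Phi(u)+\langle\nabla\Phi(y_k),z_k-u\rangle\big].
\end{aligned}$$

For $k=1$, the terms with $y_0$ are absent. For the quadratic part of $F$, we use

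$$t\|y_t\|^2\le\sum_{k=1}^t\big[(1-\theta)\|v\|^2+\theta\|z_k\|^2\big],$$

$$\|z_k\|^2=\|u\|^2+2\langle z,z_k-u\rangle+\|z_k-z\|^2-\|z-u\|^2.$$

Sum over $k\le t$ and note that $\sum_{k\le t}\|z_k-z\|^2\le tU$. This gives

$$t\bar F(y_t)\le t\Gamma+\sum_{k=1}^t\Big[\theta\langle\nabla\Phi(y_k)+\mu z,z_k-u\rangle-(1-\theta)D_\Phi(v,y_k)\Big],\tag{2.9}$$

where $\Gamma=(1-\theta)\bar F(v)-\frac{\theta\mu}2\|z-u\|^2+\frac{\theta\mu}2U$.

2\. Since $w_{k-1}-w_k=\eta(G+\delta_k)$, we have the identity

$$2\eta\langle G+\delta_k,z_k-u\rangle=\|w_{k-1}-u\|^2-\|w_k-u\|^2+\eta^2\|\delta_k\|^2-\eta^2\|G\|^2.$$

The points $z_k$ and $y_k$ are fixed before $\delta_k$ is drawn. By Lemma 1, the conditional mean of $G+\delta_k$ is $\nabla\Phi(y_k)+\mu z$. By the same lemma and (2.7), the conditional mean of $\frac{\theta\eta}2\|\delta_k\|^2$ is at most $\frac12D_\Phi(v,y_k)\le(1-\theta)D_\Phi(v,y_k)$. Hence the expectation of the sum in (2.9) does not exceed

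$$\frac\theta{2\eta}\,\mathbb E\big[\|z-u\|^2-\|w_t-u\|^2-t\eta^2\|G\|^2\big].$$

Here $\frac\theta{2\eta}=\frac{\mu S}{4H}$. Divide (2.9) by $tS$, sum over $t$, and use convexity of $F$. We obtain

$$\mathbb E\Big[\bar F(v_+)+\frac\mu{4H}\big(\Sigma+S\eta^2\|G\|^2\big)\Big]\le\mathbb E\,\Gamma,\tag{2.10}$$

where $\Sigma=\sum_{t=1}^S\frac1t\big(\|w_t-u\|^2-\|z-u\|^2\big)$.

3\. By the Cauchy–Schwarz inequality, $\|z_+-z\|^2\le V/(4H)$. Therefore

$$\Sigma=4H\langle z_+-z,z-u\rangle+V\ge2H\big(\|z_+-u\|^2-\|z-u\|^2\big)+\tfrac12V.$$

Further, $z_t-z=(w_{t-1}-z)-\eta G$ and $w_0=z$, so $U\le2V+2S\eta^2\|G\|^2$. Thus $\frac12V+S\eta^2\|G\|^2\ge\frac14U$. Substituting these bounds in (2.10) and using $\theta\le\frac1{16H}$, we get

$$\mathbb E\Big[\mathcal E(v_+,z_+)+\frac\mu{32H}U\Big]\le(1-\theta)\,\mathcal E(v,z).$$

4\. For $t\ge2$ we have $y_t-y_{t-1}=\frac\theta t\big(z_t-\frac1{t-1}\sum_{k<t}z_k\big)$. Since $\sum_{t>k}\frac1{t(t-1)}\le\frac1k$, it follows that

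$$\ell\le2\theta\sum_{t=1}^S\frac1t\|z_t-z\|\le2\theta\sqrt{HU}.$$

Hence $U\ge1024HT^2\ell^2$, and the lemma follows. □

The length of the epochs is small only if the initial potential is small. We ensure this by decreasing $\tau$ in *stages*. Let

$$J=\lceil\log_2(64\bar\kappa^2)\rceil,\qquad \nu=\frac1{2^{10}\Lambda\Omega^2},\qquad I=\left\lceil\frac1\theta\ln\frac{160}\nu\right\rceil.$$

The complete method is as follows.

$$\begin{array}{l}
\textbf{Set }v=0.\\
\textbf{For }\tau=2^J\tau_*,\ 2^{J-1}\tau_*,\dots,\tau_*\textbf{ do: }\text{set }z=v\text{ and apply }I\text{ epochs to }(v,z).\\
\textbf{Return }\hat y=v\text{ and }\hat x=x(v),\text{ computed with }\tau=\tau_*.
\end{array}\tag{2.11}$$

If $\bar\kappa\ge\kappa$, then (2.1) gives $\|b\|=\|Ax^*\|\le\langle d,x^*\rangle\le W/2$. So the hypothesis of the next theorem holds for every sufficiently large guess.

**Theorem 1.** *Let $\|b\|\le W$. Then the sum of $\ell/\tau$ over all epochs of method (2.11) satisfies*

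$$\mathbb E\sum\frac\ell\tau\le7(J+1)\Lambda\bar\kappa\,\frac{\sqrt I}T.\tag{2.12}$$

*Moreover, with probability at least $\frac{15}{16}$, both of the following statements hold:*

*(a) $P(\hat y)\le\min P+\frac18Wh$;*

*(b) if (A1) holds and $\bar\kappa\ge\kappa$, then $(\hat x,\hat y)$ satisfies (1.2).*

**Proof:**
Denote $P^*=\min P$ and $\Delta_\tau=W\tau\Lambda$.

1\. We show by induction that $\mathbb EP(v)-P^*\le4\Delta_\tau$ at the beginning of each stage. The function $Wg(y)_+-\langle b,y\rangle$ is $2W$-Lipschitz. Hence, for the first stage,

$$P(0)-P^*\le\frac{2W^2}\mu=16Wh\bar\kappa^2\le2^J\,\frac{Wh}4=4\Delta_\tau.$$

Suppose the claim holds for some stage. By strong convexity and (2.4), its initial potential satisfies

$$\mathbb E\,\mathcal E(v,v)\le2\,\mathbb E\bar F(v)\le10\Delta_\tau.$$

By Lemma 2, at the end of the stage

$$\mathbb E\bar F(v)\le10(1-\theta)^I\Delta_\tau\le\tfrac\nu{16}\Delta_\tau.\tag{2.13}$$

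Using (2.4) again, we get $\mathbb EP(v)-P^*\le2\Delta_\tau=4\Delta_{\tau/2}$, as required.

2\. Summing the inequality of Lemma 2 over one stage and applying (2.7), we get

$$\mathbb E\sum\frac{\ell^2}{\tau^2}\le\frac{10\Delta_\tau}{32\mu T^2\tau^2}\le\frac{40\Lambda^2\bar\kappa^2}{T^2}.$$

There are $J+1$ stages of $I$ epochs each. So (2.12) follows from the Cauchy–Schwarz inequality.

3\. From now on $\tau=\tau_*$ and $\Delta=\Delta_{\tau_*}=\frac1{16}Wh=\frac\mu2R^2$. By (2.13) and Markov's inequality, $\bar F(\hat y)\le\nu\Delta$ with probability at least $\frac{15}{16}$. Assume this event. Then (2.4) gives $P(\hat y)\le P^*+2\Delta$, which is (a).

4\. Under the conditions of (b), we have $\|y^*\|\le R$ and $\langle d,x^*\rangle\le W/2$. Hence $P^*\le P(y^*)\le-f^*+\Delta$. In view of (2.2),

$$\tfrac W2g(\hat y)_++\tfrac\mu2\|\hat y\|^2\le P(\hat y)+f^*\le3\Delta.$$

Thus $g(\hat y)\le h$ and $\|\hat y\|\le2R$. At the last stage $\mu\le L$, so (1.5) yields

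$$\|\nabla F(\hat y)\|^2\le4L\nu\Delta=64W^2\Lambda\nu=\left(\frac W{4\Omega}\right)^2.$$

By (2.5), $A\hat x-b=\nabla F(\hat y)-\mu\hat y$. Therefore

$$\|A\hat x-b\|\le\frac W{4\bar\kappa}+2\mu R=\epsilon_a,\qquad \langle\hat y,A\hat x-b\rangle\le\frac{WR}{2\Omega}\le\frac{\epsilon_f}2.$$

Let $\alpha_j=\langle A_j^T\hat y-c^j,\zeta_j(\hat y)\rangle$. Since $\phi_j(\hat y)\le\alpha_j+\frac\tau2$, we have $\pi_j(\hat y)\le\frac1Me^{\alpha_j/\tau+1/2}$. As $-\alpha e^{\alpha}\le e^{-1}$ for all $\alpha$, this gives $-\alpha_j\pi_j(\hat y)\le\tau/M$. Using $\tau\le R$, we conclude that

$$\langle c-A^T\hat y,\hat x\rangle=-W\sum_{j=1}^n\alpha_j\pi_j(\hat y)\le\frac{W\tau}{2\Omega}\le\frac{\epsilon_f}2.$$

It remains to note that $\langle c,\hat x\rangle-\langle b,\hat y\rangle=\langle c-A^T\hat y,\hat x\rangle+\langle\hat y,A\hat x-b\rangle$. □

## 3 Sparse implementation for Huge-Scale Problems

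At each step of (2.8), all coordinates of $y_t$ and all probabilities $\pi_j(y_t)$ may change. We show how to avoid computing them. In estimates for a single run, $\tilde O$ is understood with $\bar\kappa$ in place of $\kappa$. A run consists of $(J+1)I=\tilde O(T)$ epochs and of

$$Z=(J+1)IS=\tilde O\left(T+\bar\kappa^2/T\right)$$

steps.

**Test points.** We store them implicitly, as in accelerated coordinate descent [15]. From (2.8),

$$y_t=(1-\theta)v+\theta z-\theta\eta\Big[\frac{t+1}2\,G+\sum_{k<t}\delta_k-\frac1t\sum_{k<t}k\delta_k\Big].\tag{3.1}$$

Each $\delta_k$ has $O(q)$ nonzero elements, so the two sums can be updated in $O(q)$ operations per step. Any coordinate $y_t^{(i)}$ is then available in $O(1)$ operations, and any pair $\phi_j(y_t)$, $\nabla\phi_j(y_t)$ in $O(q)$ operations.

The vectors $v_+$ and $z_+$ are linear combinations of $v,z,G,\delta_1,\dots,\delta_S$, with coefficients expressed by partial harmonic sums. They are formed at the end of the epoch in $O(m+qS)$ operations.

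**Rounded points.** Before the run, draw independent numbers $\xi_1,\dots,\xi_m$, uniform in $[0,1)$. Define

$$\bar y_t^{(i)}=\beta\left\lfloor y_t^{(i)}/\beta+\xi_i\right\rfloor,\qquad \beta=\frac\tau{\sqrt{p\ln(32pnZ)}}.\tag{3.2}$$

We store $\bar y_t$ and $A^T\bar y_t-c$ explicitly. The numbers $e^{\phi_j(\bar y_t)/\tau}$ are kept in a binary tree of partial sums. A sample from $\pi(\bar y_t)$ then costs $\tilde O(1)$, and a change of $\bar y_t^{(i)}$ costs $\tilde O(r_i)$.

To detect these changes, we keep an *alarm* for each $i$ in a heap. It is the first future step of the epoch at which $\bar y^{(i)}$ will change, provided that no further $\delta_k$ affects coordinate $i$. By (3.1), under this condition $y_t^{(i)}$ has the form $\alpha_0+\alpha_1t+\alpha_2/t$. This function has at most two intervals of monotonicity for $t>0$, so the alarm can be found by bisection.

At the beginning of step $t$, we update the rounded coordinates whose alarms equal $t$. At the end of the step, we recompute the alarms of these coordinates and of those in the support of $\delta_t$. Every alarm that goes off corresponds to an actual change of $\bar y$.

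At the beginning of each epoch, we compute $G$, build a sampling tree for $\pi(v)$, and initialize all the above structures for $y_1$. This takes $\tilde O(N)$ operations.

**Sampling.** The index $l$ in (2.6) is drawn from the tree for $\pi(v)$. For the index $j$, we repeat the following trial until acceptance:

$$\text{draw }j\sim\pi(\bar y_t)\text{ and accept it with probability }\min\left\{1,\ \exp\Big(\frac{\phi_j(y_t)-\phi_j(\bar y_t)}\tau-1\Big)\right\}.\tag{3.3}$$

One trial costs $\tilde O(q)$. Finally, we choose

$$T=1+(\rho\bar\kappa/N)^{2/3}+\bar\kappa\sqrt{q/N}.\tag{3.4}$$

**Lemma 3.** *Let (A2) hold. There is an operation limit of order $\tilde O(C(\bar\kappa))$, computable in advance, with the following property. If $\|b\|\le W$, then with probability at least $\frac34$ the above implementation of (2.11) terminates within this limit, and its output satisfies statements (a) and (b) of Theorem 1.*

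**Proof:**
Call a step *regular* if $\|A_j^T(\bar y_t-y_t)\|\le\tau$ for all $j$. At such a step, (2.1) implies $|\phi_j(y_t)-\phi_j(\bar y_t)|\le\tau$, so the exponent in (3.3) lies in $[-2,0]$. Therefore the accepted index has exactly the distribution $\pi(y_t)$, and the expected number of trials is at most $e^2$.

As in [4], we compare the implementation with the *exact process* of Section 2, generated independently of $\xi$. Its rounded points and regular steps are defined by the same formulas. For fixed $\xi$, regularity of a step is determined before its indices are drawn. By induction on the steps, the two processes, stopped at their first irregular step, have the same joint distribution with $\xi$. We may therefore estimate the following quantities for the exact process.

*Irregular steps.* Condition on the whole exact trajectory. The coordinates of $\bar y_t-y_t$ are then independent, have zero mean, and each lies in an interval of length $\beta$. Every column $a$ of $A$ has norm at most one. By Hoeffding's inequality,

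$$\Pr\left\{|\langle a,\bar y_t-y_t\rangle|>\tau/\sqrt p\right\}\le2\exp\Big(-\frac{2\tau^2}{p\beta^2}\Big)=\frac2{(32pnZ)^2}.$$

There are at most $pn$ columns and $Z$ steps. Hence an irregular step occurs with probability at most $\frac1{16}$.

*Slack updates.* Under the same conditioning,

$$\Pr\big\{\bar y_t^{(i)}\ne\bar y_{t-1}^{(i)}\big\}\le\frac1\beta\,\big|y_t^{(i)}-y_{t-1}^{(i)}\big|.$$

Up to a logarithmic factor, the expected cost of these changes in one epoch is therefore at most

$$\frac1\beta\sum_{t=2}^S\sum_{i=1}^mr_i\,\big|y_t^{(i)}-y_{t-1}^{(i)}\big|\le\frac{\rho\,\ell}\beta.$$

By (2.12) and (3.2), their expected cost over the run is $\tilde O(\rho\bar\kappa/\sqrt T)$.

*Total work.* Adding the costs of the epochs and of the steps, we see that the expected work of the implementation before its first irregular step is

$$\tilde O\Big(NT+\frac{q\bar\kappa^2}T+\frac{\rho\bar\kappa}{\sqrt T}\Big).$$

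For the choice (3.4), each of the three terms is at most $C(\bar\kappa)$. Thus the expected work is bounded by $C(\bar\kappa)$ times a fixed polylogarithmic factor. Take sixteen times this bound as the limit.

A run can fail in three ways: it has an irregular step, it is regular but exceeds the limit, or it is regular but violates (a) or (b). The first event has probability at most $\frac1{16}$, as shown above. The same bound holds for the second by Markov's inequality, and for the third by Theorem 1. The total is less than $\frac14$. □

It remains to remove the guess. For $\bar\kappa=1,2,4,\dots$, we perform independent runs, interrupting each at its limit. After every completed run we check (1.2), which takes $O(N)$ operations, and we stop at the first success.

**Theorem 2.** *Let the data of problem (1.1) be normalized by (2.1) and satisfy (A1) and (A2). For any $h,\epsilon_a,\epsilon_f>0$, the above procedure stops with probability one, and its output satisfies (1.2). The expected number of operations is*

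$$\tilde O\left(N+N^{1/3}(\rho\kappa)^{2/3}+\sqrt{Nq}\,\kappa\right).$$

*In particular, it is $\tilde O\big(N+r^{1/3}(N\kappa)^{2/3}+\sqrt{Nq}\,\kappa\big)$.*

**Proof:**
The output is correct because of the stopping test. Let $\kappa_0\in[\kappa,2\kappa)$ be a power of two. There are $\log_2\kappa_0$ runs with $\bar\kappa<\kappa_0$, each of cost $\tilde O(C(\kappa))$.

By Lemma 3, the run with $\bar\kappa=2^i\kappa_0$ is started with probability at most $4^{-i}$. Since $C(2^i\kappa_0)\le2^{i+1}C(\kappa)$, its cost is at most $2^i(1+i)^{O(1)}\tilde O(C(\kappa))$. Summing over $i\ge0$ proves the first bound. The second follows from $\rho^2\le rN$. □

## 4 Applications: matrix games and Truss Topology Design

We first justify the last line of the table in Section 1. Here $A=(a_1,\dots,a_n)$ has no zero rows or columns.

**Corollary 1.** *For any $\epsilon\in(0,1]$, an $\epsilon$-optimal point of problem (1.4) can be found with probability at least $\frac34$ in $\tilde O(C(1/\epsilon))$ operations.*

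**Proof:**
Take $K=R^n_+$, $d=(1,\dots,1)$, $c=-d$ and $b=0$. Perform one run with $\bar\kappa=1/\epsilon$, $h=\epsilon^2/8$ and $\epsilon_a=\epsilon_f=1$. Then $\mu=W$, and

$$\tfrac1WP(y)=\Big(1+\max_j\langle a_j,y\rangle\Big)_++\tfrac12\|y\|^2.$$

Let $-\gamma\in[-1,0]$ be the optimal value of (1.4). Multiplying its optimal point by $\gamma$, we see that $\min P\le W(1-\frac12\gamma^2)$. Statement (a) does not require (A1). So by Lemma 3, with probability at least $\frac34$,

$$\max_j\langle a_j,\hat y\rangle\le-\tfrac12\|\hat y\|^2-\tfrac12(\gamma^2-\epsilon^2).$$

If $\gamma>\epsilon$, then $\hat y\ne0$, and the right-hand side is at most

$$-\|\hat y\|\sqrt{\gamma^2-\epsilon^2}\le-\|\hat y\|(\gamma-\epsilon).$$

Thus $\hat y/\|\hat y\|$ is $\epsilon$-optimal. If $\gamma\le\epsilon$, then the origin is $\epsilon$-optimal. We return the better of these two points, or the origin if $\hat y=0$. □

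In [1, Section 4], the design of a planar truss under a load $f$ is reduced to the linear program

$$\max_y\{\langle f,y\rangle:\ |\langle a_j,y\rangle|\le1\ \text{ for all potential bars }j\}.$$

Here $q\le4$ for every ground structure, while $r$ is proportional to the largest number of potential bars at a node. Let $N$ be of order $rm$, and write $\kappa=k\sqrt m$ with $k\ge1$. Measured in passes over the data, and up to logarithmic factors, the three estimates become

$$k^2\ \text{ for [1]},\qquad k\ \text{ for the bound of [2]},\qquad k^{2/3}+\frac k{\sqrt r}\ \text{ for Theorem 2}.$$

For the grid with eight neighbors used in [1], the last two estimates have the same order. For richer ground structures, Theorem 2 gains a further factor of order $\min\{k^{1/3},\sqrt r\}$.

These are worst-case operation counts. We have not tested the method numerically, and we do not know whether the exponent $2/3$ in (1.3) is optimal.
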